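\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\OO}{\mathcal O}
\newcommand{\F}{\mathcal F}
\allowdisplaybreaks

\title{Converse theorems and an uncertainty principle for the computation of the Fourier transform via FFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier transform $\hat f$ is commonly computed by sampling $f$ with step size $1/L$ on a centered interval of length $L$ and applying the fast Fourier transform (FFT). Decay of $f$ and $\hat f$ makes the error small. We ask whether a small error forces such decay, or whether aliasing and truncation can cancel.

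Let $f$ be continuous, let $f$ and $\hat f$ be integrable, and let $L$ run through all positive even integers. We prove that the maximum error at the FFT nodes decays faster than every power of $L$ exactly for Schwartz functions. For exponential decay of order $0<\alpha\le2$, we prove a converse with the sharp constant in the exponent. We also obtain an uncertainty principle of Hardy type: the error is $\OO(\e^{-\pi L^2/4})$ if and only if $f$ is a multiple of $\e^{-\pi x^2}$, and it is $o(\e^{-\pi L^2/4})$ only for $f=0$. In contrast, there is an infinite-dimensional space of Schwartz functions for which the FFT is exact at all nodes whenever $L$ is a power of two.

\smallskip
\noindent AMS \emph{Subject Classifications}: 42A38, 41A27, 65T50
\end{abstract}

\section{Introduction}

The standard way to compute the Fourier transform
$$
\hat f(v)=\int_{\R}f(x)\,\e^{-2\pi\ii xv}\dd x,\qquad v\in\R,
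$$
is a truncated rectangle rule. For $L,P\in2\N$ and $[LP]:=\{j\in\Z:-LP/2<j\le LP/2\}$, this rule gives the \emph{trigonometric sampling polynomial}
$$
s_{P,L}(v):=\frac1P\sum_{j\in[LP]}f\Big(\frac jP\Big)\,\e^{-2\pi\ii jv/P}.
$$
One FFT evaluates it at all nodes $k/L$, $k\in[LP]$. D.~Potts and M.~Tasche \cite{PT} measure its accuracy by
\begin{align*}
M^*_{P,L}(f)&:=\frac1{\sqrt L}\max_{k\in[LP]}\big|\hat f(\tfrac kL)-s_{P,L}(\tfrac kL)\big|,\\
M_{P,L}(f)&:=\frac1{\sqrt L}\max_{|v|\le P/2}\big|\hat f(v)-s_{P,L}(v)\big|.
\end{align*}
Like M.~Ehler, K.~Gr\"ochenig, and A.~Klotz \cite{EGK}, they write the error as the difference of a truncation term and an aliasing term and estimate the two separately. Such bounds leave open whether the two terms can cancel for a particular function. This leads to the following questions:
\begin{enumerate}
\item If the FFT converges rapidly for a given $f$, must $f$ and $\hat f$ decay rapidly?
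\item Is there a function for which it converges fastest? Can it be exact for every length?
\end{enumerate}

If $P$ may vary independently of $L$, then decay is easy to extract. The identity $s_{P,L}(v)=s_{2P,L}(v)+s_{2P,L}(v\pm P)$ gives $|\hat f|\le\sqrt L\,(M_{P,L}(f)+2M_{2P,L}(f))$ for $P/2\le|v|\le P$. In computations, however, both parameters grow together, so that the two error terms are balanced. We study the symmetric choice $P=L$ on the class
$$
\mathcal A:=\{f\in C(\R)\cap L^1(\R):\ \hat f\in L^1(\R)\}.
$$
Unless stated otherwise, $L\to\infty$ through all of $2\N$. Our contributions are as follows.

\begin{enumerate}[label=(C\arabic*)]
\item A function $f\in\mathcal A$ belongs to the Schwartz space $\mathcal S(\R)$ if and only if $M^*_{L,L}(f)=\OO(L^{-a})$ for every $a>0$. A single polynomial rate of sufficiently high order implies polynomial decay, with the loss of a fixed number of powers (Theorem~\ref{T:converse}).
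\item Let $f\in\mathcal A$, $0<\alpha\le2$, and $r>0$. Then $M^*_{L,L}(f)=\OO(\e^{-r'(L/2)^\alpha})$ for all $r'<r$ if and only if $f$ and $\hat f$ are $\OO(\e^{-r'|x|^\alpha})$ for all $r'<r$ (Theorems~\ref{T:converse} and~\ref{T:gauss}).
\item For $f\in\mathcal A$, we have $M^*_{L,L}(f)=\OO(L^{-1/2}\e^{-\pi L^2/4})$ if and only if $f(x)=c\,\e^{-\pi x^2}$. No nonzero $f\in\mathcal A$ has a faster rate (Theorem~\ref{T:hardy}).
\item The Schwartz functions with $M^*_{L,L}(f)=0$ for all $L=2,4,8,\dots$ form an infinite-dimensional space. Those with $M^*_{L,L}(f)=0$ for all sufficiently large powers of two are dense in $\mathcal S(\R)$ (Theorem~\ref{T:dyadic}).
\end{enumerate}

Section~\ref{S:lit} discusses earlier work. Section~\ref{S:conv} proves the converse estimates for polynomial decay and for $\alpha<2$. Section~\ref{S:hardy} treats Gaussian decay and the fastest rate. Section~\ref{S:ex} constructs functions for which cancellation occurs, and Section~\ref{S:end} lists what remains open.

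\section{Literature review}\label{S:lit}

\subsection{Direct estimates and their sharpness}

The error of the discrete Fourier transform is discussed in \cite{BH}. The paper \cite{EGK} bounds the Euclidean error on the grid under polynomial decay and under exponential decay of order at most one. The paper \cite{PT} gives explicit bounds for $M_{P,L}(f)$ and admits higher orders, including the Gaussian. Nonequispaced samples are studied in \cite{PW}.

These estimates lead from decay to convergence. Their sharpness is supported numerically in \cite{EGK}. The lower bound in \cite{PT} concerns nonnegative functions with a monotone tail that is bounded below by a power of $x$, and it is informative when truncation dominates aliasing.

For the trapezoidal rule, the speed of convergence has been related to the regularity of the integrand in both directions \cite{RS}. M\"obius inversion is a classical tool for recovering Fourier coefficients from quadrature errors, see \cite{LS}. We use this idea in Lemma~\ref{L:off}. It does not by itself separate aliasing from truncation.

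\subsection{Uncertainty principles}

G.H.~Hardy \cite{H} proved that $f$ is a multiple of $\e^{-\pi x^2}$ if $f$ and $\hat f$ are both $\OO(\e^{-\pi x^2})$. A version for the short-time Fourier transform is given in \cite{GZ}. The result closest to (C3) that we know is due to T.K.~Lysen \cite{Ly}. It shows that decay of $f$ and $\hat f$ on sufficiently dense discrete sets implies decay on $\R$, and it gives a discrete form of Hardy's theorem.

We also use the idea of W.O.~Amrein and A.M.~Berthier \cite{AB} that localization in both time and frequency fails in a stable way, and the discrete counterpart of D.L.~Donoho and P.B.~Stark \cite{DS}. The versions that we need are proved below.

\subsection{What is new in this paper}

To our knowledge, (C1)--(C4) are new. They differ from the work above in three respects.
\begin{enumerate}[label=(N\arabic*)]
\item \emph{Sharpness for each function.} By (C2), for $P=L$ and a common order $\alpha\le2$ of decay, the constant in the exponent of the bounds in \cite{EGK,PT} cannot be improved for any individual function. No positivity or monotonicity is assumed.
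\item \emph{No assumption on the size of samples.} In \cite{H,Ly}, values of $f$ and $\hat f$ are assumed to be small. We assume only that the two sample vectors nearly form a discrete Fourier pair. The class $\mathcal A$ even contains functions for which the Poisson summation formula fails \cite{K}.
\item \emph{Dependence on the lengths.} Exactness for all even $L$ forces $f=0$, whereas exactness for all powers of two does not.
\end{enumerate}

\section{Converse estimates for trigonometric sampling polynomials}\label{S:conv}

From now on $f\in\mathcal A$ and $L=P=2n$. Put $Z_n:=\frac1{2n}\Z$ and $G_n:=Z_n\cap(-n,n]$. The discrete Fourier transform
$$
(\F_nc)(v):=\frac1{2n}\sum_{y\in G_n}c(y)\,\e^{-2\pi\ii yv},\qquad v\in G_n,
$$
is unitary for the norm $\|c\|^2:=\frac1{2n}\sum_{y\in G_n}|c(y)|^2$. We define the error vector, its maximum, and the common tail of $f$ and $\hat f$ by
\begin{gather*}
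e_nf:=\hat f|_{G_n}-\F_n(f|_{G_n}),\qquad
\varepsilon_n=\varepsilon_n(f):=\max_{G_n}|e_nf|=\sqrt L\,M^*_{L,L}(f),\\
m(t):=\sup_{|x|\ge t}\,\max\{|f(x)|,|\hat f(x)|\}.
\end{gather*}
The function $m$ is bounded. The letter $C$ denotes constants that may depend on $f$ and on fixed parameters.

\subsection{Poisson summation formula}

Let $W$ be the Wiener amalgam space of continuous functions $g$ with $\sum_{k\in\Z}\max_{[k,k+1]}|g|<\infty$. If $g,\hat g\in W$, then
\begin{equation}\label{E:poisson}
\sum_{k\in\Z}\hat g(v+2nk)=\frac1{2n}\sum_{y\in Z_n}g(y)\,\e^{-2\pi\ii yv},\qquad v\in\R,
\end{equation}
with absolute convergence, see \cite{G96}. In particular, $\F_n$ maps the samples of the $2n$-periodization of $g$ to those of the $2n$-periodization of $\hat g$.

If $\sum_km(k)<\infty$, then \eqref{E:poisson} applies to $f$ and gives the splitting used in \cite{EGK,PT},
\begin{equation}\label{E:split}
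\hat f(v)-s_{L,L}(v)=\frac1{2n}\sum_{y\in Z_n\setminus G_n}f(y)\,\e^{-2\pi\ii yv}-\sum_{k\ne0}\hat f(v+2nk).
\end{equation}
The first sum is the truncation term and the second is the aliasing term. Hence
\begin{equation}\label{E:direct}
\varepsilon_n\le\sqrt L\,M_{L,L}(f)\le4\sum_{k\ge n}m(k).
\end{equation}

\subsection{The error in the time--frequency plane}

To compare errors on different grids, we use the short-time Fourier transform with a Gaussian window, see \cite{G01}. For $z=(x,\xi)\in\R^2$ and a tempered distribution $u$, put
$$
|z|:=\max\{|x|,|\xi|\},\qquad
\phi_z(y):=\e^{2\pi\ii\xi y-\pi(y-x)^2},\qquad
Vu(z):=|\langle u,\phi_z\rangle|.
$$
Note that $|\hat\phi_z(v)|=\e^{-\pi(v-\xi)^2}$. For $h=(k,l)\in\Z^2$ let $U^hu(y):=\e^{-2\pi\ii ly}u(y+k)$. The Fourier transform of $U^hu$ is $\e^{2\pi\ii kv}\hat u(v+l)$, and
\begin{equation}\label{E:cov}
U^hU^{h'}=U^{h+h'},\qquad V(U^hu)(z)=Vu(z+h).
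\end{equation}
The value $Vf(x,\xi)$ is bounded both by $\int|f(y)|\,\e^{-\pi(y-x)^2}\dd y$ and by $\int|\hat f(v)|\,\e^{-\pi(v-\xi)^2}\dd v$. Therefore
\begin{equation}\label{E:sum}
\sum_{j\in\Z}Vf(z+jh)\le C,\qquad z\in\R^2,\ h\in\Z^2\setminus\{0\}.
\end{equation}
Fourier inversion gives
\begin{equation}\label{E:inv}
|f(x)|\le\int_\R Vf(x,\xi)\dd\xi,\qquad|\hat f(\xi)|\le\int_\R Vf(x,\xi)\dd x.
\end{equation}

For a bounded function $g$, let $\Lambda_ng:=\frac1{2n}\sum_{y\in Z_n}g(y)\,\delta_y$, where $\delta_y$ is the Dirac measure. If $d\ge0$ and $g(y)=0$ for $|y-x|<d$, then
\begin{equation}\label{E:comb}
V(\Lambda_ng)(x,\xi)\le2\,\e^{-\pi d^2}\sup|g|.
\end{equation}
The same bound holds for the inverse Fourier transform of $\Lambda_ng$ if $g(y)=0$ for $|y-\xi|<d$.

Let $g^{[n]}$ be the $2n$-periodic extension of $g|_{(-n,n]}$. We define the distributions
$$
A_n:=\Lambda_nf^{[n]},\qquad A_n':=\Lambda_nf,\qquad
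B_n:=(\Lambda_n\hat f^{[n]})^\vee,\qquad B_n':=(\Lambda_n\hat f)^\vee,
$$
where $\hat f^{[n]}$ means $(\hat f)^{[n]}$ and ${}^\vee$ denotes the inverse Fourier transform.

\begin{lemma}\label{L:AB}
We have $V(A_n-B_n)\le2\varepsilon_n$ on $\R^2$. Moreover,
$$
A_n'=\sum_{l\in\Z}U^{(0,2nl)}f,\qquad B_n'=\sum_{k\in\Z}U^{(2nk,0)}f,
$$
in the sense that these identities hold, with absolute convergence, when tested with any $\phi_z$.
\end{lemma}

\begin{proof}
The number $\langle A_n,\phi_z\rangle$ is the inner product on $G_n$ of $f$ with the periodization of $\phi_z$. Since $\F_n$ is unitary, it equals the inner product of $\F_n(f|_{G_n})$ with the periodization of $\hat\phi_z$. The number $\langle B_n,\phi_z\rangle$ is the inner product of $\hat f$ with the same periodization. Their difference is therefore at most $\frac{\varepsilon_n}{2n}\sum_{v\in Z_n}|\hat\phi_z(v)|\le2\varepsilon_n$ in modulus.

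The two identities are \eqref{E:poisson} at $v=0$ for $g=f\,\overline{\phi_z}$ and for $g=\hat f\,\overline{\hat\phi_z}$. In both cases $g\in W$, and $\hat g\in W$ because it is the convolution of an integrable function with a Gaussian.
\end{proof}

In Lemmas~\ref{L:off}, \ref{L:diag}, and~\ref{L:boot} we assume that $\varepsilon_n=\OO(n^{-5})$. We fix $0<\kappa\le1/200$ and use the bounded nonincreasing function
$$
\eta(t):=\sup_{n\ge t}n^5\varepsilon_n+\e^{-\kappa^2t^2/4}.
$$
On sequences $(u_n)$ of distributions, $S$ denotes the shift $(Su)_n:=u_{n+1}$. It commutes with every $U^h$.

\subsection{Decay away from the diagonals}

We first use Lemma~\ref{L:AB} in the interior of the square $|z|\le n$.

\begin{lemma}\label{L:off}
If $R=|z|$ is sufficiently large and $\big||x|-|\xi|\big|\ge3\kappa R$, then
$$
Vf(z)\le C\,R^{-2}\,\eta\big((1-2\kappa)R\big).
$$
\end{lemma}

\begin{proof}
Put
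$$
H_n:=\big(U^{(2n,0)}+U^{(-2n,0)}-U^{(0,2n)}-U^{(0,-2n)}\big)f,\qquad
D_n:=B_n'-A_n'=\sum_{k\ge1}H_{kn}.
$$
By Lemma~\ref{L:AB} and \eqref{E:comb}, we have $VD_n(w)\le2\varepsilon_n+C\e^{-\pi(n-|w|)^2}$ for $|w|\le n$. Let $\mu$ be the M\"obius function and $q$ the product of the primes up to $p$. Then
$$
\sum_{d\mid q}\mu(d)\,D_{dn}=\sum_{\gcd(k,q)=1}H_{kn}.
$$
Test this with $\phi_w$ and let $p\to\infty$. By absolute convergence, only the term $k=1$ remains on the right. Thus, for $|w|\le n$,
\begin{equation}\label{E:H}
VH_n(w)\le\sum_{d\ge1}VD_{dn}(w)\le C\,n^{-5}\eta(n)+C\,\e^{-\pi(n-|w|)^2}.
\end{equation}

The rest of the proof uses only \eqref{E:cov}, \eqref{E:sum}, and \eqref{E:H}, which keep their form under rotations by a right angle. So we may assume that $x=R$. Put
$$
h_1:=(4,0),\quad h_2:=(2,2),\quad h_3:=(2,-2),\qquad g:=\prod_{i=1}^3(U^{h_i}-1)f.
$$
Three differences in $n$ remove three of the four terms of $H_n$:
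\begin{equation}\label{E:three}
\Big((S-U^{(-2,0)})(S-U^{(0,2)})(S-U^{(0,-2)})H\Big)_n=U^{(2n-2,0)}g.
\end{equation}
Let $z'=(x',\xi')=z+j_1h_1+j_2h_2+j_3h_3$ with integers $j_i\ge0$. Then $x'\ge R+j_1+j_2+j_3$ and $|\xi'|\le x'-3\kappa R$. For $n:=\lfloor x'-\kappa R\rfloor$, the point $z'-(2n-2,0)$ has norm at most $n-\kappa R$. Evaluating \eqref{E:three} there and using \eqref{E:H}, we get
\begin{equation}\label{E:g}
Vg(z')\le C\,(R+j_1+j_2+j_3)^{-5}\,\eta\big((1-2\kappa)R\big)+C\,\e^{-\pi(\kappa R-2)^2}.
\end{equation}

To return from $g$ to $f$, consider the averages $X_i:=\frac1N\sum_{j=0}^{N-1}U^{jh_i}$. By \eqref{E:sum}, $V(X_if)\le C/N$ on $\R^2$, and further averaging preserves this bound. Also
$$
X_i-1=(U^{h_i}-1)\sum_{j=0}^{N-1}\frac{N-1-j}{N}\,U^{jh_i}.
$$
Expanding $\prod_i(X_i-1)f$ in these two ways yields
$$
Vf(z)\le\frac CN+\sum_{0\le j_1,j_2,j_3<N}Vg(z+j_1h_1+j_2h_2+j_3h_3).
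$$
Insert \eqref{E:g} and take $N:=\lceil\e^{\kappa^2R^2/2}\rceil$. This gives $Vf(z)\le CR^{-2}\eta((1-2\kappa)R)+C\e^{-\kappa^2R^2/2}$. By the definition of $\eta$, the first term absorbs the second.
\end{proof}

\subsection{Decay near the diagonals}

Near the diagonals $|x|=|\xi|$, aliasing and truncation can cancel, see Example~\ref{X:chirp}. Here we use Lemma~\ref{L:AB} at the corner $(n,n)$ of the square, where $A_n$ is cut in time and $B_n$ is cut in frequency. A local uncertainty principle separates the two cuts. We write $a_\pm:=\max\{\pm a,0\}$ and
$$
\theta:=\tfrac1{13}<\tfrac1{4\pi}.
$$

\begin{lemma}\label{L:UP}
Let $r,\nu>0$ and $\nu\,\e^{-\pi r^2}\le\eta_0\le\nu$. Assume that a tempered distribution $w$ satisfies
$$
Vw(z)\le\eta_0+\nu\,\e^{-\pi(|z|-2)_+^2},\qquad|z|\le r.
$$
Then $Vw(z)\le C\,\eta_0^\theta\,\nu^{1-\theta}$ for $|z|\le r$, with an absolute constant $C$.
\end{lemma}

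\begin{proof}
Define $\rho\in[0,r/2]$ by $\e^{-4\pi\rho^2}=\eta_0/\nu$. We must show that $Vw(z)\le C\nu\,\e^{-4\pi\theta\rho^2}$. For $\rho\le|z|\le r$ this follows directly from the assumption.

Let $|z|\le\rho$. The function $\psi(z):=\pi(|z|-2)_+^2$ is convex and even. Hence its mean over the Euclidean circle of radius $\rho$ about $z$ is at least its mean over the circle of radius $\rho$ about $0$. Since $(a-2)_+^2\ge a^2-4a$ for $a\ge0$, and $\max\{\cos^2t,\sin^2t\}$ has mean $\frac12+\frac1\pi$, the latter is at least $(\frac\pi2+1)\rho^2-4\pi\rho$.

On the circle about $z$ we have $Vw\le2\nu\,\e^{-\psi}$. Moreover, $\e^{\pi x^2}Vw(x,\xi)$ is the modulus of an entire function of $x-\ii\xi$, so that $\log Vw+\pi x^2$ is subharmonic. The mean value inequality gives
$$
\log Vw(z)\le\tfrac\pi2\rho^2+\log(2\nu)-\big(\tfrac\pi2+1\big)\rho^2+4\pi\rho=\log(2\nu)-\rho^2+4\pi\rho.
$$
Since $4\pi\theta<1$, the assertion follows.
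\end{proof}

We abbreviate $\beta(t):=\eta(t)^\theta\,\big(m(t)+\eta(t)\big)^{1-\theta}$. Note that $\eta\le\beta$.

\begin{lemma}\label{L:diag}
Let $\sigma\in\{-1,1\}^2$. If $R$ is sufficiently large and $|z_0-R\sigma|\le3\kappa R$, then
$$
V\big((U^{2\sigma}-1)f\big)(z_0)\le C\,R^4\,\beta\big((1-70\kappa)R\big).
$$
\end{lemma}

\begin{proof}
Put $t:=(1-70\kappa)R$, $\eta_0:=\eta(t)$, and $\nu:=m(t)+\eta(t)$. Let $\mathcal B(a)$ be the set of pairs $(n,z)$ with $|n-R|\le a\kappa R$ and $|z|\le a\kappa R$. Define
$$
u_n:=U^{(n,n)}A_n,\quad
p_n^\pm:=\big(U^{(\pm n,n)}+U^{(\pm n,-n)}\big)f,\quad
q_n^\pm:=\big(U^{(n,\pm n)}+U^{(-n,\pm n)}\big)f.
$$

\emph{Step 1: estimates on four half-planes.} We claim that on $\mathcal B(30)$,
\begin{equation}\label{E:half}
V(u_n-p_n^\pm)(z)\le C\eta_0+C\nu\,\e^{-\pi x_\mp^2},\qquad
V(u_n-q_n^\pm)(z)\le C\eta_0+C\nu\,\e^{-\pi\xi_\mp^2}.
\end{equation}
By Lemma~\ref{L:AB}, $U^{(\pm n,n)}A_n'=\sum_{l\text{ odd}}U^{(\pm n,ln)}f$. For $|l|\ge3$, the point $z+(\pm n,ln)$ satisfies the assumption of Lemma~\ref{L:off} and has norm at least $|l|R/2$. Summation over $l$ gives
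$$
V\big(U^{(\pm n,n)}A_n'-p_n^\pm\big)(z)\le C\eta_0.
$$
Next, $u_n-U^{(\pm n,n)}A_n'=\Lambda_ng^\pm$, where $|g^\pm(y)|=|f^{[n]}(y+n)-f(y\pm n)|$. The function $g^+$ vanishes on $(-2n,0]$, and $g^-$ vanishes on $(0,2n]$. Both are bounded by $2m(t)$ for $|y|\le31\kappa R$, and by $2m(0)$ elsewhere. Applying \eqref{E:comb} to these two parts, we obtain
$$
V(\Lambda_ng^\pm)(z)\le4\,m(t)\,\e^{-\pi x_\mp^2}+C\,\e^{-\pi\kappa^2R^2}.
$$
This proves the first estimate in \eqref{E:half}. On the Fourier side, the same argument compares $U^{(n,n)}B_n$ with $U^{(n,\pm n)}B_n'=\sum_{k\text{ odd}}U^{(kn,\pm n)}f$, and the latter with $q_n^\pm$. Since $V(u_n-U^{(n,n)}B_n)\le2\varepsilon_n\le2\eta_0$, the second estimate follows.

\emph{Step 2: a common recurrence.} Consider the commuting operators
$$
T_1:=SU^{(-1,-1)},\quad T_2:=SU^{(-1,1)},\quad T_3:=S^{-1}U^{(-1,1)},\quad T_4:=S^{-1}U^{(-1,-1)}.
$$
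Each of the four sequences $(U^{n\tau}f)_n$, $\tau\in\{-1,1\}^2$, is fixed by one of them. Hence $Q:=\prod_{i=1}^4(1-T_i)$ annihilates $p^\pm$ and $q^\pm$.

The sequence $w:=U^{(2,0)}Qu$ is therefore unchanged if $u$ is replaced by any of $u-p^\pm$, $u-q^\pm$. Each term of $U^{(2,0)}Q$ shifts $n$, $x$, and $\xi$ by at most $2$. Choosing the best of the four estimates \eqref{E:half}, we find
$$
Vw_n(z)\le C\eta_0+C\nu\,\e^{-\pi(|z|-2)_+^2}\qquad\text{on }\mathcal B(29).
$$
Since $\nu$ is bounded and $\eta_0\ge\e^{-\kappa^2R^2/4}$, Lemma~\ref{L:UP} applies to $w_n/C$ with $r=29\kappa R$. Thus
\begin{equation}\label{E:Qu}
V\big((Qu)_n\big)(z)\le C\beta(t)\qquad\text{on }\mathcal B(28).
\end{equation}

\emph{Step 3: continuation across the cuts.} Let $(n,z)\in\mathcal B(4)$ and $k:=\lceil5\kappa R\rceil$. We have
$$
\prod_{i=1}^4(1-T_i^k)\,(u-p^+)=\prod_{i=1}^4\big(1+T_i+\dots+T_i^{k-1}\big)\,Qu.
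$$
Test the $n$th terms with $\phi_z$. All shifted arguments lie in $\mathcal B(28)$. By \eqref{E:Qu}, the right side is at most $Ck^4\beta(t)$ in modulus. Each $T_i$ lowers $x$ by one. So on the left, each of the 15 terms other than $u-p^+$ is evaluated at a point with first coordinate at most $-\kappa R$, and is bounded by $C\eta_0$ by \eqref{E:half}. Consequently,
$$
V(u_n-p_n^+)(z)\le CR^4\beta(t)\qquad\text{on }\mathcal B(4).
$$
Replacing $T_i$ by $T_i^{-1}$ multiplies $Q$ by $-T_i^{-1}$, which is only a sign and a shift by one. The operators $T_1,T_2^{-1},T_3^{-1},T_4$ all lower $\xi$, and their inverses all raise $\xi$. The same argument therefore gives the same bound for $u_n-q_n^+$ and for $u_n-q_n^-$.

\emph{Step 4: conclusion.} We have
$$
p_n^+-q_n^-=\big(U^{(n,n)}-U^{(-n,-n)}\big)f,\qquad
p_n^+-q_n^+=\big(U^{(n,-n)}-U^{(-n,n)}\big)f.
$$
Hence $g_n:=(U^{n\sigma}-U^{-n\sigma})f$ satisfies $Vg_n(z)\le CR^4\beta(t)$ on $\mathcal B(4)$. Finally,
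$$
g_{n+1}-U^{-\sigma}g_n=U^{(n-1)\sigma}(U^{2\sigma}-1)f.
$$
Take $n=\lfloor R\rfloor$ and evaluate at $z=z_0-(n-1)\sigma$.
\end{proof}

\subsection{The converse theorem}

The two estimates combine to an inequality which improves a given bound for $m$.

\begin{lemma}\label{L:boot}
For sufficiently large $t$,
$$
m(t)\le C\sup_{s\ge(1-70\kappa)t}s^7\,\eta(s)^\theta\,\big(m(s)+\eta(s)\big)^{1-\theta}.
$$
\end{lemma}

\begin{proof}
Let $\Gamma$ be the supremum. By \eqref{E:inv} it suffices to show that $Vf(z)\le C\Gamma R^{-2}$ for $R=|z|\ge t$. Away from the diagonals this follows from Lemma~\ref{L:off}. Otherwise $|z-R\sigma|\le3\kappa R$ for some $\sigma\in\{-1,1\}^2$. Then Lemma~\ref{L:diag} applies to $z+2j\sigma$, $j\ge0$, with $R+2j$ in place of $R$. Since $Vf(z+2j\sigma)\to0$ by \eqref{E:sum}, telescoping gives
$$
Vf(z)\le\sum_{j\ge0}V\big((U^{2\sigma}-1)f\big)(z+2j\sigma)\le C\,\Gamma\sum_{j\ge0}(R+2j)^{-3}\le C\,\Gamma R^{-2},
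$$
as required.
\end{proof}

\begin{theorem}\label{T:converse}
Let $f\in\mathcal A$, and let $L\to\infty$ through $2\N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a>0$ and $M^*_{L,L}(f)=\OO(L^{-a-100})$, then $f$ and $\hat f$ are $\OO(|x|^{-a})$.
\item We have $M^*_{L,L}(f)=\OO(L^{-a})$ for every $a>0$ if and only if $f\in\mathcal S(\R)$.
\item Let $0<\alpha<2$ and $r>0$. Then $M^*_{L,L}(f)=\OO(\e^{-r'(L/2)^\alpha})$ for every $r'<r$ if and only if $f$ and $\hat f$ are $\OO(\e^{-r'|x|^\alpha})$ for every $r'<r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\eta(t)=\OO(t^{-a-94})$. Suppose that $m(t)=\OO(t^{-b})$ with $0\le b\le a$, which is true for $b=0$. Lemma~\ref{L:boot} gives $m(t)=\OO(t^{-b'})$ with
$$
b'=\theta(a+94)+(1-\theta)b-7\ge b+\tfrac3{13}.
$$
After finitely many steps the exponent exceeds $a$.

(ii) A function in $\mathcal A$ is a Schwartz function if and only if it and its Fourier transform decay faster than every power. So (ii) follows from (i) and \eqref{E:direct}.

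(iii) The decay implies the error bound by \eqref{E:direct}. Conversely, assume the error bound. Since $\alpha<2$, we have $\eta(t)=\OO(\e^{-r't^\alpha})$ for every $r'<r$ and every $\kappa$. Let $b$ be the supremum of all $b'\in[0,r]$ with $m(t)=\OO(\e^{-b't^\alpha})$. Lemma~\ref{L:boot} shows that
$$
b\ge(1-70\kappa)^\alpha\big(\theta r+(1-\theta)b\big).
$$
Letting $\kappa\to0$, we obtain $b\ge r$.
\end{proof}

\begin{remark}
The number $100$ in (i) has not been optimized. Example~\ref{X:chirp} shows that it cannot be replaced by a number less than $3/2$. By \eqref{E:direct}, the theorem also holds with $M_{L,L}$ in place of $M^*_{L,L}$. It holds as well for the Euclidean error $\|e_nf\|$ of \cite{EGK}, which lies between $M^*_{L,L}(f)$ and $L\,M^*_{L,L}(f)$.
\end{remark}

\section{The fastest rate of convergence}\label{S:hardy}

For $\alpha=2$, Lemma~\ref{L:boot} gives Gaussian decay only with a small constant in the exponent. This already makes $f$ and $\hat f$ entire, and we recover the sharp constant by interpolation.

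\subsection{Samples next to the sampling interval}

We use the trigonometric Remez inequality \cite[Section~5.1]{BE}: if $p$ is a $2\pi$-periodic trigonometric polynomial of degree at most $J$, and $|p|\le1$ on a period except for a set of measure $s\le\pi/2$, then $\|p\|_\infty\le\e^{4Js}$. The case of complex coefficients follows from the real case by considering $\operatorname{Re}(\e^{\ii\varphi}p)$.

\begin{lemma}\label{L:samples}
Let $\sum_km(k)<\infty$ and $d\in\N$. For all $n\ge n_0(d)$ and all $y\in Z_n$ with $n<|y|\le n+d$,
$$
|f(y)|+|\hat f(y)|\le C_d\,n^2\Big(\varepsilon_n+\sum_{k\ge n+d}m(k)\Big).
$$
\end{lemma}

\begin{proof}
Put $\tau:=\sum_{k\ge n+d}m(k)$ and
$$
p(t):=\sum_{j=1}^{2nd}f\Big(n+\frac j{2n}\Big)\e^{-\ii jt}+\sum_{j=-2nd}^{0}f\Big(-n+\frac j{2n}\Big)\e^{-\ii jt}.
$$
Consider \eqref{E:split} for $v\in G_n$ with $|v|\le n-d$. The aliasing term is at most $2\tau$ in modulus, and so is the part of the truncation term with $|y|>n+d$. The remaining part equals $\pm\frac1{2n}\,p(\pi v/n)$. Hence $|p(\pi v/n)|\le2n(\varepsilon_n+4\tau)$.

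The points $\pi v/n$ form a grid of spacing $\pi/(2n^2)$ in $I:=[-\pi+\pi d/n,\,\pi-\pi d/n]$. By the inequalities of Remez and Bernstein,
$$
\|p\|_\infty\le\e^{16\pi d^2}\max_I|p|\le\e^{16\pi d^2}\Big(2n(\varepsilon_n+4\tau)+\frac{\pi d}{2n}\,\|p\|_\infty\Big).
$$
For large $n$ the last term can be absorbed. Thus every coefficient of $p$ is bounded by $C_d\,n(\varepsilon_n+\tau)$.

To estimate $\hat f$, apply this to $g:=\overline{\hat f}$. We have $\hat g=\overline f$ and $e_ng=-\overline{\F_n^*e_nf}$. So $g$ has the same tail function $m$, and $\varepsilon_n(g)\le2n\,\varepsilon_n(f)$.
\end{proof}

The next lemma is the classical estimate for polynomial interpolation.

\begin{lemma}\label{L:interp}
Let $x$ and $y_1<\dots<y_K$ lie in an interval of length $1$, with $y_{i+1}-y_i\ge\Delta>0$. For every entire function $h$ and every $\varrho>1$,
$$
|h(x)|\le\frac{(2/\Delta)^{K-1}}{(K-1)!}\,\max_i|h(y_i)|+(\varrho-1)^{-K}\max_{|\zeta-x|=\varrho}|h(\zeta)|.
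$$
\end{lemma}

\begin{proof}
The $i$th Lagrange polynomial is bounded at $x$ by $\Delta^{1-K}/((i-1)!\,(K-i)!)$. Summation over $i$ gives the first term. The interpolation error is
$$
\frac1{2\pi\ii}\int_{|\zeta-x|=\varrho}\ \prod_{i=1}^K\frac{x-y_i}{\zeta-y_i}\ \frac{h(\zeta)}{\zeta-x}\dd\zeta,
$$
which is bounded by the second term.
\end{proof}

\subsection{Gaussian decay}

We now transfer decay from samples to the real line, as is done in \cite{Ly} by other means. Here the bound for the samples contains the unknown function $m$. We therefore work at a point where a weighted maximum of $m$ is attained.

\begin{theorem}\label{T:gauss}
Let $f\in\mathcal A$ and $r>0$. Then $M^*_{L,L}(f)\le\e^{-r(L/2)^2+\OO(L)}$ as $L\to\infty$ through $2\N$ if and only if
$$
|f(x)|+|\hat f(x)|\le\e^{-rx^2+\OO(|x|)},\qquad|x|\to\infty.
$$
In particular, Theorem~\ref{T:converse}\,\textup{(iii)} also holds for $\alpha=2$.
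\end{theorem}

\begin{proof}
One direction follows from \eqref{E:direct}. For the other, let $\varepsilon_n\le\e^{-rn^2+\OO(n)}$. Lemma~\ref{L:boot} gives $m(t)\le C\e^{-ct^2}$ for some $c>0$. Hence $f$ and $\hat f$ are entire and are bounded by $C\e^{C(\operatorname{Im}\zeta)^2}$. For large $\lambda$ put
$$
\Gamma:=\max_{x\in\R}\ \e^{\lambda|x|}\max\{|f(x)|,|\hat f(x)|\},
$$
so that $m(t)\le\Gamma\e^{-\lambda t}$. It suffices to prove
\begin{equation}\label{E:Gamma}
\log\Gamma\le\frac{\lambda^2}{4r}+\OO(\lambda),
\end{equation}
since we can then take $\lambda=2rt$.

We may assume that $\log\Gamma\ge\lambda^2/(4r)$. Choose $h$ among $f(\pm\,\cdot)$ and $\hat f(\pm\,\cdot)$, and $x_0\ge0$, such that $m_0:=|h(x_0)|=\Gamma\e^{-\lambda x_0}$. From $\lambda^2/(4r)\le\log C-cx_0^2+\lambda x_0$ we get
\begin{equation}\label{E:x0}
\lambda/C\le x_0\le C\lambda.
\end{equation}

\emph{Growth near $x_0$.} The function $\Gamma^{-1}h(\zeta)\,\e^{\lambda\zeta-(\zeta-x_0)^2}$ is bounded by $1$ on $\R$, and by $\e^{C\lambda^2}$ in the strip $|\operatorname{Im}\zeta|\le\lambda$. By the three lines theorem it is bounded there by $\e^{C\lambda|\operatorname{Im}\zeta|}$. Hence
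\begin{equation}\label{E:circle}
|h(\zeta)|\le\e^{C_1\lambda}\,m_0,\qquad|\zeta-x_0|=4.
\end{equation}

\emph{Choice of nodes.} Let $J\in\N$ be a constant, to be fixed below, and put
$$
\Omega:=\big\{y\in[x_0,x_0+1]:\ \operatorname{dist}(2jy,\Z)\ge\tfrac1{4J}\ \text{ for }1\le j<J\big\}.
$$
Each condition removes a set of measure $1/(2J)$. So $\Omega$ has measure at least $1/2$, and it consists of $\OO(J^2)$ intervals. As nodes we take the points of $\Omega\cap Z_n$ for the $J$ integers $n\in[x_0-J,x_0)$. Each $n$ contributes at least $n-\OO(J^2)$ nodes. If $y\in Z_n$ and $y'\in Z_{n'}$ are nodes with $n\ne n'$, then
$$
2n'|y-y'|\ge\operatorname{dist}(2n'y,\Z)=\operatorname{dist}\big(2(n'-n)y,\Z\big)\ge\tfrac1{4J}.
$$
For large $\lambda$ we thus have $K\ge Jx_0/2$ distinct nodes with separation $\Delta=1/(8Jx_0)$.

\emph{Interpolation.} Let $d>J$ be a further constant integer. By Lemma~\ref{L:samples}, every node $y$ satisfies
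$$
|h(y)|\le C_d\,x_0^2\,\big(\e^{-rx_0^2+\OO(\lambda)}+2m_0\,\e^{-\lambda(d-J)}\big).
$$
Apply Lemma~\ref{L:interp} with $\varrho=4$, using \eqref{E:circle} and $(2/\Delta)^{K-1}/(K-1)!\le\e^{2/\Delta}$. We obtain
$$
m_0\le\e^{-rx_0^2+\OO(\lambda)}+\Big(2C_d\,x_0^2\,\e^{16Jx_0-\lambda(d-J)}+3^{-Jx_0/2}\,\e^{C_1\lambda}\Big)m_0.
$$
By \eqref{E:x0} we can fix first $J$ and then $d$, independently of $\lambda$, so that the bracket tends to zero. Hence $\log\Gamma\le\lambda x_0-rx_0^2+\OO(\lambda)$, which implies \eqref{E:Gamma}.
\end{proof}

\subsection{An uncertainty principle of Hardy type}

At $r=\pi$, Theorem~\ref{T:gauss} still admits all time--frequency shifts of the Gaussian. To single out the Gaussian itself, we use a theorem of R.J.~Duffin and A.C.~Schaeffer \cite{DuS}, see also \cite[Section~10.5]{B}. Let $(\lambda_j)_{j\in\Z}$ be real, with $\sup_j|\lambda_j-j|<\infty$ and $\inf_{i\ne j}|\lambda_i-\lambda_j|>0$. Then an entire function of exponential type less than $\pi$ that is bounded on $(\lambda_j)$ is bounded on $\R$.

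\begin{theorem}\label{T:hardy}
Let $f\in\mathcal A$, let $k\ge0$ be an integer, and let $L\to\infty$ through $2\N$. Then
\begin{equation}\label{E:hardy}
M^*_{L,L}(f)=\OO\big(L^{k-1/2}\,\e^{-\pi L^2/4}\big)
\end{equation}
if and only if $f(x)=g(x)\,\e^{-\pi x^2}$ with a polynomial $g$ of degree at most $k$. If $g$ has degree $k$ and leading coefficient $g_k$, then
\begin{equation}\label{E:asym}
M^*_{L,L}(f)=(1+o(1))\,|g_k|\,(L/2)^k\,L^{-1/2}\,\e^{-\pi L^2/4}.
\end{equation}
In particular, $M^*_{L,L}(f)=o(L^{-1/2}\e^{-\pi L^2/4})$ implies $f=0$.
\end{theorem}

\begin{proof}
Write $f(x)=g(x)\,\e^{-\pi x^2}$ and $\hat f(v)=g^\sharp(v)\,\e^{-\pi v^2}$.

Suppose first that $g$ is a polynomial of degree $k$. Then $g^\sharp$ has degree $k$ and leading coefficient $(-\ii)^kg_k$. The truncation term in \eqref{E:split} is $\OO(n^{k-1}\e^{-\pi n^2})$. Up to $\OO(n^k\e^{-4\pi n^2})$, the aliasing term equals $\hat f(v-2n)$ for $0\le v\le n$, and $\hat f(v+2n)$ for $-n<v<0$. Its maximal modulus on $G_n$ is $(1+o(1))|g_k|n^k\e^{-\pi n^2}$, with the lower bound given by $v=n$. This proves \eqref{E:asym}. It remains to show that \eqref{E:hardy} forces $g$ to be a polynomial, since \eqref{E:asym} then bounds its degree.

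\emph{Step 1: from the real line to the plane.} We claim that for every $b>0$,
\begin{equation}\label{E:PL}
m(t)=\OO\big(\e^{-\pi t^2+bt}\big)\quad\Longrightarrow\quad|g(x+\ii y)|+|g^\sharp(x+\ii y)|\le C\,\e^{b(|x|+|y|)}.
\end{equation}
This is the usual argument for Hardy's theorem. Fourier inversion gives $|f(x+\ii y)|\le C\e^{\pi y^2+b|y|}$, hence $|g(x+\ii y)|\le C\e^{\pi x^2+b|y|}$. For $s>0$ consider $g(\zeta)\,\e^{-b(1-\ii)\zeta+\ii s\zeta^2}$ in the first quadrant. It is bounded by a constant independent of $s$ on the real axis and in the sector $2sy\ge\pi x$. The remaining sector has opening less than $\pi/2$, and the function has order at most $2$. By the Phragm\'en--Lindel\"of principle, the same bound holds there. Now let $s\to0$. The other quadrants and $g^\sharp$ are treated in the same way.

\emph{Step 2: $g$ has exponential type zero.} By Theorem~\ref{T:gauss}, the assumption in \eqref{E:PL} holds for some $b$. So $g$ and $g^\sharp$ are of exponential type. Apply Lemma~\ref{L:samples} with a fixed $d>b/(2\pi)$, for which the tail sum is $\OO(\e^{-\pi n^2})$. We obtain
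\begin{equation}\label{E:gs}
\Big|g\Big(\pm\Big(n+\frac j{2n}\Big)\Big)\Big|\le C\,n^{k+2}\,\e^{\pi j},\qquad1\le j\le2n,
\end{equation}
and the same bound for $g^\sharp$.

Let $0<s<1$. We use Lemma~\ref{L:interp} with the nodes in \eqref{E:gs} for $1\le j\le K:=\lfloor sn\rfloor+1$, and with $\varrho=n$. For large $n$ and $n\le|x|\le n+1$ it gives
$$
|g(x)|+|g^\sharp(x)|\le C\,n^{k+2}\,\big(4\e^{1+\pi}/s\big)^{sn}+(n-1)^{-sn}\,\e^{Cn}.
$$
The last term tends to zero as $n\to\infty$, and $(4\e^{1+\pi}/s)^s\to1$ as $s\to0$. Therefore the assumption in \eqref{E:PL} holds for every $b>0$, and $g$ has exponential type zero.

\emph{Step 3: $g$ is a polynomial.} Subtract from $g$ its Taylor polynomial of degree $k+1$ at $0$, and divide by $\zeta^{k+2}$. The resulting entire function has exponential type zero. By \eqref{E:gs} it is bounded at the points $0$ and $\pm(n+\frac1{2n})$, $n\in\N$. By the Duffin--Schaeffer theorem it is bounded on $\R$, and by Bernstein's inequality it is constant. Hence $g$ is a polynomial.
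\end{proof}

\begin{remark}
For the Gaussian, \cite{PT} gives the upper bound $\OO(L^{1/2}\e^{-\pi L^2/4})$. Formula \eqref{E:asym} gives the exact asymptotics on the grid, and Theorem~\ref{T:hardy} shows that in $\mathcal A$ only multiples of the Gaussian reach this order.

The assumption $f\in\mathcal A$ cannot simply be dropped. The chirp $\e^{\pi\ii x^2}$ has the distributional Fourier transform $\e^{\pi\ii/4}\e^{-\pi\ii v^2}$. By the Gauss sum $\sum_{j\in[L^2]}\e^{\pi\ii j^2/L^2}=L\,\e^{\pi\ii/4}$, the FFT reproduces this transform exactly for every even $L$.
\end{remark}

\section{Examples of cancellation}\label{S:ex}

For $k\in\Z$ let $\gamma_k(y):=\e^{-2\pi\ii ky-\pi(y+k)^2}$, so that $\hat\gamma_k(v)=\e^{2\pi\ii kv-\pi(v+k)^2}$. With an absolute constant $C$ we have
\begin{equation}\label{E:atom}
\varepsilon_n(\gamma_k)\le C\,\e^{-\pi(|k|-n)^2}.
\end{equation}
For $|k|\le n$ this follows from \eqref{E:direct}. For $|k|>n$ it follows by estimating the two terms in the definition of $e_n\gamma_k$ separately.

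\begin{example}\label{X:chirp}
Let $a>1$, $c_k:=(1+|k|)^{-a}$, and $f:=\sum_{k\in\Z}c_k\gamma_k$. Then $f$ and $\hat f$ are $\OO(|x|^{-a})$, and $f(k),\hat f(k)\ge c_k$ for $k\in\Z$. In particular, the aliasing term at $v=n$ is at least $(1+n)^{-a}$. Nevertheless, $\varepsilon_n(f)=\OO(n^{-a-1})$.

To see this, let $|j|\le n/2$. On $Z_n$ we have $\gamma_{j+n}=\gamma_{j-n}(\cdot+2n)$ and $\hat\gamma_{j+n}=\hat\gamma_{j-n}(\cdot+2n)$. So on $G_n$, the function $\gamma_{j+n}+\gamma_{j-n}$ and its Fourier transform agree with the periodizations of $\gamma_{j-n}$ and $\hat\gamma_{j-n}$ up to $\OO(\e^{-\pi n^2})$. By \eqref{E:poisson}, $\varepsilon_n(\gamma_{j+n}+\gamma_{j-n})\le Cn\,\e^{-\pi n^2}$. Pairing these terms and using \eqref{E:atom}, we get
$$
\varepsilon_n(f)\le C\sum_{|j|\le n/2}|c_{j+n}-c_{j-n}|\,\e^{-\pi j^2}+C\,\e^{-\pi n^2/4}=\OO(n^{-a-1}).
$$
Thus aliasing and truncation cancel to leading order, and $M^*_{L,L}(f)=\OO(L^{-a-3/2})$.
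\end{example}

If only powers of two are used, then the cancellation can be complete.

\begin{theorem}\label{T:dyadic}
The space of all $f\in\mathcal S(\R)$ with
$$
M^*_{L,L}(f)=0\qquad\text{for all }L=2^j,\ j\ge1,
$$
has infinite dimension. The functions $f\in\mathcal S(\R)$ for which this holds for all sufficiently large $j$ are dense in $\mathcal S(\R)$.
\end{theorem}

\begin{proof}
In this proof $n$ and $l$ denote powers of two that are at least $4$.

\emph{Step 1: splitting a vector.} Let $\Sigma:=\{y\in G_n:\operatorname{dist}(y,n\Z)<1/8\}$, and let $\Pi$ be multiplication by its indicator function. The set $\Sigma$ has fewer than $n$ elements, and the entries of $\F_n$ have modulus $1/(2n)$. As in \cite{DS}, the operator $X:=\Pi\F_n\Pi$ therefore has Hilbert--Schmidt norm at most $1/2$. For $c\in\mathbb C^{G_n}$ put
$$
p:=(1-\Pi)\F_n^*(1-XX^*)^{-1}\Pi c,\qquad q:=c-\F_np.
$$
Then $\Pi\F_np=\Pi c$. So $p$ and $q$ both vanish on $\Sigma$, and $\|p\|+\|q\|\le4\|c\|$.

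\emph{Step 2: producing a given error at one length.} Fix $\psi\in\mathcal S(\R)$ with $\hat\psi=1$ on $[-\frac12,\frac12]$ and $\operatorname{supp}\hat\psi\subseteq[-1,1]$. For $y\in G_n\setminus\Sigma$ let $y^*:=y-2n\operatorname{sgn}y$, so that $n+\frac18\le|y^*|\le2n-\frac18$. Define
$$
\Phi_p(x):=\sum_{y\in G_n\setminus\Sigma}p(y)\,\psi\big(2n(x-y^*)\big),\qquad Y_nc:=\Phi_p-(\Phi_q)^\vee.
$$
We have $\hat\Phi_p(v)=\hat\psi(\frac v{2n})\,\frac1{2n}\sum_yp(y)\,\e^{-2\pi\ii y^*v}$. Hence $\hat\Phi_p=\F_np$ and $(\Phi_q)^\vee=\F_n^*q$ on $G_n$, and both functions vanish outside $[-2n,2n]$. Parseval's identity gives $\|Y_nc\|_{L^2}\le C\|c\|$. Each Schwartz seminorm of $Y_nc$ is bounded by a constant times a power of $n$ times $\|c\|$.

If $|x|\le n$ or $|x|\ge2n$, then $2n|x-y^*|\ge\max\{n,|x|\}/8$. For such $x$ and every $s>0$, it follows that
$$
|\Phi_p(x)|+|\Phi_q(x)|\le C_s\max\{n,|x|\}^{-s}\,\|c\|.
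$$
Put $K_{n,n}:=e_nY_n-1$, and $K_{l,n}:=e_lY_n$ for $l\ne n$. We claim that for every $s>0$,
\begin{equation}\label{E:K}
\|K_{l,n}\|\le C_s\,l^{-s}\quad(l\ge n),\qquad\quad\|K_{l,n}\|\le C_0\sqrt{n/l}\quad(l<n).
\end{equation}
On $G_n$, the function $Y_nc$ and its Fourier transform equal $-\F_n^*q$ and $\F_np$, up to $C_sn^{-s}\|c\|$. Since $\F_np+q=c$, this gives the case $l=n$. It also gives the case $l<n$, because $G_l\subset G_n$ and restriction to $G_l$ has norm $\sqrt{n/l}$. The case $l\ge2n$ follows from \eqref{E:direct}.

\emph{Step 3: correcting all large lengths.} Let $f_0\in\mathcal S(\R)$. We seek $f=f_0+\sum_{n\ge n_0}Y_nc_n$ with $e_lf=0$ for all $l\ge n_0$, that is,
\begin{equation}\label{E:system}
c_l+\sum_{n\ge n_0}K_{l,n}c_n=-e_lf_0,\qquad l\ge n_0.
\end{equation}
Fix $a\ge1$ with $C_0\sum_{i\ge1}2^{-i(a-1/2)}\le1/4$, and use the norm $\sup_nn^a\|c_n\|$. By \eqref{E:K}, the part of $(K_{l,n})$ with $n>l$ has norm at most $1/4$. The part with $n\le l$ has norm at most $C/n_0$, which is at most $1/4$ for large $n_0$. So \eqref{E:system} has a solution with
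\begin{equation}\label{E:sol}
\sup_{n\ge n_0}n^a\|c_n\|\le2\sup_ll^a\|e_lf_0\|<\infty.
\end{equation}

Put $b_l:=\sup_{n\ge l}n^a\|c_n\|$. By \eqref{E:direct}, $\|e_lf_0\|$ decays faster than every power of $l$. Thus \eqref{E:K}--\eqref{E:sol} give $b_l\le b_l/4+C_sl^{-s}$ for every $s$, with $C_s$ independent of $n_0$. Hence $\|c_n\|$ decays faster than every power of $n$, uniformly in $n_0$. The series for $f$ therefore converges in $\mathcal S(\R)$, and $f\to f_0$ in $\mathcal S(\R)$ as $n_0\to\infty$. This proves the density.

\emph{Step 4: dimension.} Fix an admissible $n_0$, and take $f_0=\gamma_k$ with $k=3\cdot2^i$. Every power of two $l$ satisfies $|k-l|\ge\max\{k,l\}/4$. By \eqref{E:atom}, the right side of \eqref{E:sol} tends to zero as $i\to\infty$. So the corrected functions $f_i$ satisfy $\|f_i-\gamma_{3\cdot2^i}\|_{L^2}\to0$. They are bounded in $L^2(\R)$ and have no convergent subsequence, so they span an infinite-dimensional space. Exactness for the remaining values $L=2^j<2n_0$ imposes only finitely many linear conditions on this space.
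\end{proof}

\begin{remark}
Theorem~\ref{T:dyadic} separates the two error measures of \cite{PT}. Suppose that $M_{L,L}(f)=0$ for infinitely many $L$. Then the corresponding polynomials $s_{L,L}$ agree on an interval, hence everywhere. So $\hat f$ is periodic, and $f=0$. For the nonzero functions of Theorem~\ref{T:dyadic} and all large $L=2^j$, the polynomial $s_{L,L}$ is thus exact at every FFT node, but not on the whole interval $[-L/2,L/2]$.
\end{remark}

\section{Conclusion}\label{S:end}

For $f\in\mathcal A$ and $P=L$ running through all even integers, cancellation between aliasing and truncation can improve a polynomial rate by a bounded number of powers only. It cannot change the constant in an exponential rate of order $\alpha\le2$. The fastest rate for a nonzero function is $L^{-1/2}\e^{-\pi L^2/4}$, and only multiples of the Gaussian attain it. Along powers of two there is no such limit, since the FFT can be exact.

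Two questions remain open. The smallest admissible loss in Theorem~\ref{T:converse}\,(i) lies between $3/2$ and $100$, and we have not determined it. We also do not know for which sequences of lengths, between the powers of two and all even integers, exactness forces $f=0$.

\end{document}
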